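# Lower Bounds on Off-line Time for Exact Multi-agent Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang derived the schedules that minimize off-line time when the agents of a multiply sectioned Bayesian network collect belief towards a root and distribute it back. We ask how much any other method can save. We allow every protocol that computes exact posteriors from continuously differentiable real-valued words, where an agent sends or receives one word per round and local computation is free. There are $n$ agents, and their interfaces are disjoint and have $d+1$ configurations each.

When each agent holds an arbitrary private table, no protocol saves more than a fraction $6\sqrt{n/d}$ of the off-line time of the best rooted schedule, plus the time of two messages. This holds on every hypertree, for both absolute and average off-line time, even if all agents may talk to each other. For $n\le d^2$, the largest possible speed-up is $\Theta(1+n/d)$.

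The answer changes when the subnets are public and each agent has private likelihood evidence on one variable. For a chain with generic transition tables that communicates along its links, the optimal off-line time is $\Theta(n+d\sqrt n)$, against $\Theta(nd)$ for rooted schedules.

## 1 Introduction

In the framework of Xiang [9], cooperating agents hold the subnets of a multiply sectioned Bayesian network (MSBN) and are organized into a hypertree. They regain global consistency through **CommunicateBelief**, which passes belief inward to a root and then outward. An agent is *off-line* from its first exchange to its last. For each root, [9] gives the schedules that minimize the absolute and the average off-line time. Later work constructs schedules in a distributed way [10] and reduces the cost of one exchange [11].

These schedules are optimal among executions of one operation, in which an agent waits for complete messages before it sends its own. Exact inference does not obviously require this. A waiting agent could transmit part of its table, send partial sums, mix several messages, or hand its work to an idle agent. This paper determines how much such methods can gain.

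To our knowledge, the closest result is due to Langberg, Li, Mani Jayaraman and Rudra [6]. They place $k$ matrices of order $N$ over $\mathbb F_2$ along a line, and prove that multiplying a vector through them takes $\Theta(kN)$ rounds when $k\le N$. They also remark on an extension to real-valued layers. We share their plan of showing that delay accumulates from link to link. Their theorem concerns one topology and private matrices, and determines the completion time up to a constant factor.

Our bound for private tables covers every hypertree and every communication network. It holds agent by agent and has leading constant one. We also treat public subnets, where an agent has so little private information that it can transmit all of it in about the time of one message. The bound of [6] counts bits, while we count real numbers in the manner of Abelson [1] and Luo and Tsitsiklis [7], so neither result formally contains the other.

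Section 2 defines the protocols. Section 3 proves a trade-off between what an agent has yet to learn and what it can already have sent.

Section 4 uses the trade-off to convert a protocol into a rooted schedule that is nearly as good. Section 5 constructs examples showing where this optimality ends, and that it ends at different places for the two criteria.

Section 6 derives matching bounds for chains with public subnets. Section 7 discusses the scope of the results.

## 2 Communication in Multi-agent MSBNs

### 2.1 Agents and messages

Consider a hypertree with $n\ge2$ agents. The interface (d-sepset) on a link $uv$ has configurations $0,\dots,d_{uv}$, where $d_{uv}\ge1$. Different interfaces are disjoint. Put $d=\min d_{uv}$ and $D=\max d_{uv}$. The hypertree is *uniform* if $d=D$. For a set $A$ of neighbours of $v$, put $d_v(A)=\sum_{u\in A}d_{uv}$.

After entering its evidence and summing out its private variables, agent $v$ has a positive table $\theta_v$ over its interfaces. The joint posterior of the interfaces is proportional to $\prod_v\theta_v$.

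We speak of *private tables* when the input of $v$ is an arbitrary such table. Up to scale, every such table occurs in a MSBN: make the interface variables uniform roots, and give $v$ a private observed child of its interfaces with likelihood $\theta_v$.

The *message* $\mu_{v\to w}$ is obtained by contracting $\theta_v$ with
$$x_{v\to w}=\bigotimes_{u\ne w}\mu_{u\to v},$$
where $u$ ranges over neighbours of $v$, and scaling so that entry $0$ equals $1$. It has $d_{vw}$ free entries. The posterior on the interfaces of $v$ is proportional to $\theta_v\prod_u\mu_{u\to v}$.

### 2.2 A model of exact protocols

**Model 1 (Protocol)** *A protocol on a nonempty open set $\Omega$ of inputs runs for $T$ rounds under the following rules.*

1. *In each round, an agent takes part in at most one transmission, as sender or as receiver. Any two agents may communicate. The pattern of transmissions is the same throughout $\Omega$.*
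2. *A transmission carries one real number, called a* word. *It is a $C^1$ function of the sender's input and of the words that the sender received earlier.*
3. *Each agent outputs the exact posterior of each of its interfaces, as a $C^1$ function of its input and its received words.*

*The protocol is* local *if all transmissions use links of the hypertree.*

Differentiability prevents a whole table from being packed into the digits of one word. An algorithm with boundedly many arithmetic operations and comparisons follows a single branch on some open set, and is a protocol there. Our lower bounds therefore cover the worst case of such adaptive algorithms.

**Definition 2 (Off-line time)** *Time $t$ is the end of round $t$. Let $t_{off}(v)$ be the time when the first transmission involving $v$ starts, and $t_{on}(v)$ the time when the last one ends. Following [9], put*
$$\Delta(v)=t_{on}(v)-t_{off}(v),\qquad \Delta_{abs}=\max_v t_{on}(v)-\min_v t_{off}(v),\qquad \Delta_{ave}=\frac1n\sum_v\Delta(v).$$

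A *rooted schedule* is an execution of **CommunicateBelief** in which passing belief over a link $uv$ takes $d_{uv}$ consecutive rounds. Let $B_{abs}$ and $B_{ave}$ be the least off-line times of rooted schedules, over all roots, orders and starting times. The *speed-up* of a protocol under either criterion is $B/\Delta$.

## 3 What Can an Agent Send Early?

**Example 3** An agent holds a matrix $F$, awaits a vector $x$, and must produce $Fx$. While waiting, it transmits the entries of $F$ in the first $s$ rows and the last $\delta$ columns. Once it knows all but the last $\delta$ entries of $x$, it transmits $s$ partial sums. Anyone who has these words and the missing entries of $x$ can compute $s$ entries of $Fx$. The agent has spent $(\delta+1)s$ words.

We show that no encoding lowers this price.

### 3.1 The knowledge of an agent

Fix a protocol. Gradients with respect to all inputs lie in $\bigoplus_vE_v$, where $E_v$ holds the partial derivatives with respect to the input of $v$. At each point of $\Omega$, define two spaces.

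- $K_v(t)$ is spanned by $E_v$ and the gradients of the words received by $v$ up to time $t$.
- $U_v(t)\subseteq E_v$ is spanned by the partial gradients of the words sent by $v$ up to time $t$. These are taken with respect to the input of $v$, with its received words held fixed.

Put $U(t)=\bigoplus_vU_v(t)$. By the chain rule and induction, the gradient of every word sent by time $t$ lies in $U(t)$. Hence
$$K_v(t)\subseteq E_v+U(t).\tag{1}$$

Each dimension used below is a sum or difference of ranks of continuous matrices. There are finitely many of these, and a rank is constant on the open set where it is largest. We shrink $\Omega$ until all of them are constant.

**Lemma 4 (Indistinguishable inputs)** *Let $x$ be a $C^1$ vector function on $\Omega$ with one entry identically $1$. Suppose the gradients of its entries span at least $\delta$ dimensions modulo $K_v(t)$. Then there are $\delta+1$ points of $\Omega$ that have the same input of $v$, the same space $U_v(t)$, and linearly independent values of $x$.*

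Proof:

Fix a point, and consider the nearby points at which the input of $v$ and the words it has received by time $t$ are unchanged. By the constant rank theorem, they form a manifold whose tangent space is the annihilator of $K_v(t)$. The space $U_v(t)$ is determined by the unchanged data, so it is constant on this manifold.

Along the manifold, the derivative of $x$ has rank at least $\delta$. The values of $x$ therefore have an affine hull of dimension at least $\delta$. Since one entry equals $1$, they span at least $\delta+1$ dimensions. □

Let $M_{u\to v}$ be the span of the gradients of the entries of $\mu_{u\to v}$. Correctness of the protocol implies
$$M_{u\to v}\subseteq K_v(T).\tag{2}$$
To see this, differentiate the posteriors of the nonzero configurations of $v$'s interfaces with respect to the logarithms of the free entries of its incoming messages. The Jacobian is the covariance matrix of the indicators of those configurations. It is nonsingular, because the posterior is positive and the interfaces are disjoint. So the outputs of $v$ and its incoming messages have the same span of gradients modulo $E_v$.

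### 3.2 A trade-off between waiting and sending

From here to the end of Section 4, tables are private. Then $E_v$ is a tensor product with one factor for each neighbour of $v$. Let $\varepsilon_j$ denote a unit vector. For $j\ge1$, the $E_v$-component of the gradient of $\mu_{v\to w}(j)$ is a positive multiple of
$$x_{v\to w}\otimes\bigl(\varepsilon_j-\mu_{v\to w}(j)\,\varepsilon_0\bigr).$$
Hence $M_{v\to w}$ has dimension $d_{vw}$, and projection to $E_v$ maps it isomorphically onto
$$W_{v\to w}=x_{v\to w}\otimes\mu_{v\to w}^{\perp}.$$

For fixed $v$, the spaces $M_{u\to v}$ are independent, since they involve disjoint sets of agents. The spaces $W_{v\to w}$ are also independent. Indeed, by positivity, the factor of $E_v$ belonging to $w$ is the direct sum of $\mathbb R\mu_{w\to v}$ and $\mu_{v\to w}^{\perp}$. The $W_{v\to w}$ are distinct summands of the resulting decomposition of $E_v$.

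For a set $A$ of neighbours of $v$, define
$$
\begin{aligned}
g_v(A,t)&=\dim\Bigl(K_v(t)\cap\bigoplus_{u\in A}M_{u\to v}\Bigr), & \delta_v(A,t)&=d_v(A)-g_v(A,t),\\
s_v(A,t)&=\dim\Bigl(U_v(t)\cap\bigoplus_{w\in A}W_{v\to w}\Bigr), & r_{v\to w}(t)&=\dim\bigl(U(t)\cap M_{v\to w}\bigr).
\end{aligned}
$$
Thus $g$ measures what $v$ has gathered, $\delta$ what it still lacks, and $s$ what it has usefully sent. The quantity $r$ measures how much of a message has been released anywhere in the system. We omit the braces around a one-element set.

**Lemma 5 (Progress)**

1. *The quantities $g_v(A,t)$, $s_v(A,t)$ and $r_{v\to w}(t)$ are nondecreasing in $t$. They start at $0$ and end at $d_v(A)$, $d_v(A)$ and $d_{vw}$, respectively.*
2. *In a round, $g_v$ grows by at most one, and only if $v$ receives. Likewise, $s_v$ grows by at most one, and only if $v$ sends.*
3. *$g_v(A,t)\le\sum_{u\in A}r_{u\to v}(t)$ and $s_v(A,t)\ge\sum_{w\in A}r_{v\to w}(t)$.*
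4. *$\delta_v(A,t)$ is subadditive in $A$. Adding one neighbour to $A$ raises each of $\delta_v(A,t)$ and $s_v(A,t)$ by at most $D$.*

Proof:

A word adds one generator to $K_v$ or $U_v$, which gives statement 2.

A vector counted by $g_v(A,t)$ has no $E_v$-component, so it lies in $U(t)$ by (1). Since $U(t)$ is a direct sum over agents, the part of this vector in each $M_{u\to v}$ also lies in $U(t)$. This gives the first inequality of statement 3. For the second, project each $U(t)\cap M_{v\to w}$ injectively into $U_v(t)\cap W_{v\to w}$ and use independence.

Statement 1 follows from the definitions, (2) and statement 3. Statement 4 holds because $\delta_v(A,t)$ is the dimension of $\sum_{u\in A}M_{u\to v}$ modulo $K_v(t)$, and each $M_{u\to v}$ and $W_{v\to w}$ has dimension at most $D$. □

**Proposition 6 (Trade-off)** *If $A$ and $A'$ are disjoint sets of neighbours of $v$, then at every time $t$,*
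$$\bigl(\delta_v(A',t)+1\bigr)\,s_v(A,t)\le\Delta(v).$$

Proof:

Let $x=\bigotimes_{u\in A'}\mu_{u\to v}$. Its entries include $1$ and all entries of these messages. Lemma 4 with $\delta=\delta_v(A',t)$ gives points with a common $U_v(t)$ and independent values $x^0,\dots,x^\delta$.

Let $R$ be the product of the factors of $E_v$ outside $A'$. At the $i$th point, $W_{v\to w}\subseteq x^i\otimes R$ for all $w\in A$. So each of the independent spaces $x^i\otimes R$ meets $U_v(t)$ in dimension at least $s_v(A,t)$. Finally, $\dim U_v(t)\le\Delta(v)$, since $v$ sends at most $\Delta(v)$ words. □

## 4 Optimality of Rooted Schedules

### 4.1 When does a message begin and end?

A general protocol need not transmit any recognizable message, but we can still assign times to one. Fix an integer $k$ with $1\le k\le d/2$. Let $t_{beg}(v\to w)$ be the first time when $r_{v\to w}\ge k$, and $t_{end}(v\to w)$ the first time when $r_{v\to w}\ge d_{vw}-k$. Then $1\le t_{beg}\le t_{end}$.

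**Lemma 7 (Causality)** *Suppose that the hypertree is uniform, or that $\Delta(v)\le k(d-k)$ for all $v$. Then for distinct neighbours $u,w$ of any agent $v$,*
$$t_{beg}(u\to v)\le t_{beg}(v\to w),\qquad t_{end}(u\to v)\le t_{end}(v\to w).$$

Proof:

In the uniform case, $\mu_{v\to w}\propto F\mu_{u\to v}$, where the square matrix $F$ is the contraction of $\theta_v$ with the messages from neighbours other than $u$ and $w$. Its determinant is a nonzero polynomial in $\theta_v$, so we may work at a point of $\Omega$ where $F$ is nonsingular.

Inputs on $u$'s side of the link $uv$ affect $\mu_{v\to w}$ only through $\mu_{u\to v}$. Projection to that side therefore maps $M_{v\to w}$ isomorphically onto $M_{u\to v}$. It also maps $U(t)$ into itself. Hence $r_{v\to w}(t)\le r_{u\to v}(t)$, which gives both claims.

In the other case, Lemma 5(3) and Proposition 6 give
$$\bigl(d_{uv}-r_{u\to v}(t)\bigr)\,r_{v\to w}(t)\le k(d-k).$$
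So $r_{v\to w}\ge k$ implies $r_{u\to v}\ge k$, and $r_{v\to w}\ge d_{vw}-k\ge d-k$ implies $r_{u\to v}\ge d_{uv}-k$. □

### 4.2 From a protocol to a schedule

For a rooted schedule, let $B_{in}(v)$ and $B_{out}(v)$ be the parts of $v$'s off-line time before and after the instant when collection ends.

**Theorem 8 (Conversion)** *Consider a protocol for private tables and an integer $1\le k\le d/2$. Suppose that the hypertree is uniform, or that $\Delta(v)\le k(d-k)$ for all $v$. Put $\gamma=1-2k/d$. Then there are a rooted schedule and a time $t^*$ such that, for every agent $v$,*
$$t^*-t_{off}(v)\ge\gamma B_{in}(v)-\Lambda(v),\qquad t_{on}(v)-t^*\ge\gamma B_{out}(v)-\Lambda(v).$$
*Here $\Lambda(v)=D+\frac1k\sum_u\Delta(u)$, summed over the agents with children on the path from the root to $v$, both ends included.*

Proof:

*The root.* Direct each link from $u$ to $v$ if $t_{beg}(u\to v)\le t_{beg}(v\to u)$, breaking ties arbitrarily. A directed tree has a sink $\rho$, which we take as the root.

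Let $t'$ be the first time when $\delta_\rho(c,t)\le k$ for every neighbour $c$ of $\rho$. Note that $t'\ge1$. Put
$$t^*=\min\bigl\{t',\ \min_c t_{end}(\rho\to c)\bigr\}.$$
For an agent $v$ with parent $p$, put
$$\alpha(v)=t_{beg}(v\to p),\qquad\beta(v)=t_{end}(p\to v),\qquad\lambda_v=\Delta(v)/k.$$
For the root, put $\alpha(\rho)=\beta(\rho)=t^*$ and $\lambda_\rho=D+\Delta(\rho)/k$.

We claim that for every agent $v$, every child $c$ of $v$, and every set $A$ of children of $v$,
$$\alpha(c)\le\alpha(v),\qquad \beta(v)\le\beta(c),\tag{3}$$
$$\delta_v(A,\alpha(v))\le k|A|+\lambda_v,\qquad s_v(A,\beta(v))\le\lambda_v,\tag{4}$$
$$t_{off}(v)\le\alpha(v),\qquad\beta(v)\le t_{on}(v).\tag{5}$$

*The claim for $v\ne\rho$.* Here (3) is Lemma 7. By Lemma 5(3), $s_v(p,\alpha(v))\ge k$ and $\delta_v(p,\beta(v)-1)>k$. The latter gives $\delta_v(p,\beta(v))\ge k$. Proposition 6 now yields (4). Moreover, $v$ has sent a word by time $\alpha(v)$ and must receive one after time $\beta(v)$. This gives (5).

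*The claim for $\rho$.* We first prove the three right-hand inequalities. By definition, $t^*\le\beta(c)$. By minimality of $t'$, some neighbour $z$ has $\delta_\rho(z,t'-1)>k$, and hence $\delta_\rho(z,t^*)\ge k$. So $\rho$ must still receive a word after $t^*$. Proposition 6 gives $s_\rho(A\setminus z,t^*)\le\Delta(\rho)/k$, and restoring $z$ adds at most $D$.

We turn to the left-hand inequalities. We have $\alpha(c)\le t'$, since $r_{c\to\rho}(t')\ge d-k\ge k$. For every neighbour $y$ we also have
$$\alpha(c)\le t_{beg}(\rho\to y)\le t_{end}(\rho\to y),$$
by Lemma 7 if $y\ne c$ and by the choice of $\rho$ if $y=c$. Hence $\alpha(c)\le t^*$. Two cases remain for (4) and (5).

(Case 1) If $t^*=t'$, then $\rho$ has received a word by time $t^*$, and $\delta_\rho(A,t^*)\le k|A|$ by subadditivity.

(Case 2) If $t^*=t_{end}(\rho\to y)$, then $s_\rho(y,t^*)\ge k$, so $\rho$ has sent a word by time $t^*$. Proposition 6 gives $\delta_\rho(A\setminus y,t^*)\le\Delta(\rho)/k$, and restoring $y$ adds at most $D$.

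This proves the claim.

*Collection.* Let $C=\{c_1,\dots,c_m\}$ be the children of $v$, indexed by nonincreasing $\alpha$, and put $A_j=\{c_1,\dots,c_j\}$. At time $\alpha(c_j)-1$, we have $r_{c_i\to v}\le k-1$ for all $i\le j$. Lemma 5 therefore gives $g_v(A_j,\alpha(c_j))\le jk$. Since $g_v$ grows by at most one per round, (3) and (4) give
$$\alpha(v)-\alpha(c_j)\ \ge\ d_v(A_j)-2kj-\lambda_v\ \ge\ \gamma\,d_v(A_j)-\lambda_v.\tag{6}$$
Similarly, (4) and (5) give
$$\alpha(v)-t_{off}(v)\ \ge\ g_v(C,\alpha(v))\ \ge\ \gamma\,d_v(C)-\lambda_v.\tag{7}$$
If $C$ is empty, the term $\lambda_v$ in (7) can be dropped.

In the rooted schedule, let $v$ receive from $c_m,\dots,c_1$ without a pause, finishing exactly when it is due to send to its parent. Let $a(v)$ be the time from that moment to the end of collection, with $a(\rho)=0$. Then
$$a(c_j)=a(v)+d_v(A_j),\qquad B_{in}(v)=a(v)+d_v(C).$$
Summing (6) along the path from $\rho$ to $v$ and adding (7) proves the first inequality of the theorem.

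*Distribution.* Now index the children by nondecreasing $\beta$, and define $A_j$ accordingly. Lemma 5 gives $s_v(A_j,\beta(c_j))\ge d_v(A_j)-kj$ and $s_v(C,t_{on}(v))=d_v(C)$. With (3)–(5), we obtain
$$\beta(c_j)-\beta(v)\ge\gamma\,d_v(A_j)-\lambda_v,\qquad t_{on}(v)-\beta(v)\ge\gamma\,d_v(C)-\lambda_v.$$
Again $\lambda_v$ can be dropped if $C$ is empty.

Let $v$ send to $c_1,\dots,c_m$ as soon as its parent's message has arrived, with the root starting when collection ends. Summing along the path proves the second inequality. □

### 4.3 Absolute and average off-line time

**Corollary 9 (Absolute off-line time)** *On every hypertree, every protocol for private tables satisfies*
$$\Delta_{abs}\ \ge\ \Bigl(1-\frac{4\sqrt{B_{abs}}}{d}\Bigr)B_{abs}-2D.$$

Proof:

Write $B=B_{abs}$. We may assume $\Delta_{abs}<B$ and $4\sqrt B<d$. Since $B\ge2d$, this forces $B>64$. For $k=\lceil\sqrt{B/2}\rceil$,
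$$2k+B/k\le2\sqrt{2B}+2\le4\sqrt B<d.$$
Hence $k\le d/2$ and $\Delta(v)\le B\le k(d-k)$, so Theorem 8 applies.

Each agent in the sum defining $\Lambda(v)$ contributes at least $d$ to $B_{in}(v)$. Thus $\Lambda(v)\le D+B\cdot B_{in}(v)/(kd)$, and
$$t^*-t_{off}(v)\ge(1-4\sqrt B/d)\,B_{in}(v)-D.$$
The same holds for $t_{on}(v)-t^*$ and $B_{out}(v)$. Maximize each inequality over $v$ and add. □

**Corollary 10 (Both criteria)** *On a uniform hypertree, let $(\Delta,B)$ be either $(\Delta_{abs},B_{abs})$ or $(\Delta_{ave},B_{ave})$. Every protocol for private tables satisfies*
$$\Delta\ge\bigl(1-6\sqrt{n/d}\bigr)B-2d\qquad\text{and}\qquad B\le(4+32n/d)\,\Delta.$$

Proof:

In Theorem 8, $\Lambda(v)\le d+n\Delta_{ave}/k\le d+n\Delta/k$. Taking maxima or averages gives
$$(1-2k/d)\,B\le(1+2n/k)\,\Delta+2d.\tag{8}$$

The first claim is trivial unless $\sqrt{n/d}<1/6$. In that case take $k=\lceil\sqrt{nd}\rceil\le2\sqrt{nd}<d/2$. Then $2k/d\le4\sqrt{n/d}$ and $2n/k\le2\sqrt{n/d}$, and the claim follows from (8).

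For the second claim, Lemma 5 shows that each agent sends at least $d$ words and receives at least $d$ words, so $\Delta\ge2d$. If $d\ge4$, use (8) with $k=\lfloor d/4\rfloor\ge d/8$. If $d<4$, use $B\le2(n-1)d\le n\Delta$. □

During distribution, the number of agents reached at most doubles every $d$ rounds. Hence $B_{ave}=\Omega(d\log n)$, and the term $2d$ is negligible for large $n$. On uniform hypertrees with $n\to\infty$ and $n=o(d)$, the best speed-up therefore tends to one under both criteria.

## 5 Faster Communication in Chains

Consider a uniform chain of agents $1,\dots,n$, and put $q=d+1$. An interior agent $i$ holds a $q\times q$ matrix $F_i$, and
$$\mu_{i\to i+1}\propto F_i\,\mu_{i-1\to i},\qquad\mu_{i\to i-1}\propto F_i^{\top}\mu_{i+1\to i}.$$
In a rooted schedule, an agent at distance $h$ from the root is off-line for at least $2hd$ rounds. So $B_{abs}$ and $B_{ave}$ are both $\Theta(nd)$.

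Besides private tables, we consider a second kind of input.

**Definition 11 (Chain with public subnets)** *Variables $X_0,\dots,X_n$ have $q$ states each, and agent $i$ holds $X_{i-1}$ and $X_i$. The posterior is proportional to*
$$p(X_0)\prod_{i=1}^nH_i(X_i,X_{i-1})\,e_i(X_i).$$
*The positive prior $p$ and the positive matrices $H_i$ are known to all agents. The input of agent $i$ is the positive evidence function $e_i$. Thus $F_i=\mathrm{diag}(e_i)H_i$.*

Normalizing the $H_i$ into conditional probability tables only rescales the prior and the evidence functions by known constants.

The next operation merges adjacent matrices. This idea is standard in parallel prefix computation [5] and in parallel inference [8, 4]. We use it to show that our lower bounds are attained.

**Operation 12 (CommunicateByBlocks)** *Divide the interior agents into $\lceil (n-2)/L\rceil$ blocks of at most $L$ consecutive agents. Take $L=q$ for private tables and $L=\lceil\sqrt n\rceil$ for public subnets. The last agent of a block is its* leader.

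1. *In all blocks in parallel, the leader learns the product $G$ of the block's matrices. With public subnets, each agent relays its evidence function to the leader. With private tables, the $q$ columns of the first matrix travel through the block in a pipeline, and each later agent multiplies them by its own matrix.*
2. *The forward message is relayed from agent $1$ to agent $n$, and each leader multiplies it by its $G$. The backward message is then relayed in the same way, using $G^\top$.*
3. *The end agents of each block now know the two messages entering it. All blocks in parallel pass messages internally in both directions.*

Relaying $m$ words over $h$ links takes at most $2m+h$ rounds. The same count applies to the pipeline of columns, in units of $q$ rounds. Steps 1 and 3 thus take $O(L(q+L))$ rounds, and step 2 takes $O(q+L)$ rounds per block. The total is $O(n+d^2)$ for private tables and $O(n+d\sqrt n)$ for public subnets. The operation is local.

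**Lemma 13 (Distance)** *Consider a local protocol on a uniform chain, with private tables or with nonsingular public $H_i$. Then $t_{on}(j)-t_{off}(i)\ge|i-j|$ for all $i,j$, and $\Delta_{ave}\ge n/4$.*

Proof:

Let $i\ne j$, and work at a point where the matrices are nonsingular. The message that $i$ emits towards $j$ has a nonzero derivative with respect to the input of $i$. The intervening matrices preserve this property. By (2), $j$ must receive a word that depends on the input of $i$, and such dependence advances by at most one link per round.

Summing over the pairs with $j=n+1-i$ gives $n\Delta_{ave}\ge(n^2-1)/2$. □

**Theorem 14 (Largest speed-up)** *Assume private tables and either criterion. On a uniform chain, the least off-line time of a local protocol is $\Theta(n+\min\{nd,d^2\})$. For $n\le d^2$, the largest speed-up over all uniform hypertrees with $n$ agents and all protocols is $\Theta(1+n/d)$.*

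Proof:

On the chain, the upper bound comes from the better of a rooted schedule and Operation 12. The lower bound comes from Corollary 10 and Lemma 13.

Corollary 10 bounds every speed-up by $4+32n/d$. A speed-up of $1$ is always available, and the chain attains $\Omega(n/d)$ when $d\le n\le d^2$. □

By Corollary 9, the absolute criterion tolerates exponentially many agents, as in a complete binary tree of height $o(d)$. The corresponding statement for the average criterion is false.

**Example 15** Join the roots of two complete binary trees, each with $\Theta(d^2)$ agents, by a chain of $\lceil d/\log d\rceil$ agents. Let the hypertree be uniform, with private tables.

For any communication root, one of the two trees is at least half the chain away. Hence $B_{abs}$ and $B_{ave}$ are both $\Theta(d^2/\log d)$. By Corollary 9, the absolute speed-up is at most $1+o(1)$.

Now let the chain compute its product as a single block, while the trees stay on-line. The trees then collect, exchange their messages through the leader in $O(d)$ rounds, and distribute. The chain completes its internal messages last. Agents in the trees are off-line for $O(d\log d)$ rounds, and agents in the chain for $O(d^2)$ rounds. So $\Delta_{ave}=O(d\log d)$, a speed-up of $\Omega(d/\log^2d)$.

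## 6 Off-line Time with Public Subnets

With public subnets, Proposition 6 fails, because an agent can reveal its whole input in $q$ words. We recover a trade-off for blocks of agents.

### 6.1 Independence within a block

The next lemma excludes matrices of low rank from the annihilator of a block's derivatives. The link between such an exclusion and independent action on several vectors is familiar from transitive spaces of operators [3]. The proof is a dimension count of the kind used in low-rank recovery.

We use three facts about semialgebraic sets [2].

- A projection does not increase dimension.
- The dimension of a set is at most that of its projection plus the largest dimension of a fibre.
- A set of less than full dimension lies in the zero set of a nonzero polynomial.

**Lemma 16 (Generic diagonals)** *Let $1\le m\le q$ and $L\ge6m$. For all invertible $q\times q$ matrices $P_1,\dots,P_L$ outside the zero set of some nonzero polynomial, no nonzero matrix $Z$ of rank at most $m$ makes every $P_iZP_i^{-1}$ have zero diagonal.*

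Proof:

Fix $Z\ne0$. We show that the set $\mathcal P_Z$ of invertible $P$ for which $Y=PZP^{-1}$ has zero diagonal has dimension at most $q^2-q/3$. Given $P\in\mathcal P_Z$, form a graph on the $q$ indices, joining $a$ and $b$ if $Y_{ab}\ne0$ or $Y_{ba}\ne0$.

(Case 1) At least $q/3$ indices are isolated. For each such index $a$, column $a$ of $Y$ vanishes. So column $a$ of $P^{-1}$ lies in the proper subspace $\ker Z$. These $P$ form a set of codimension at least $q/3$.

(Case 2) Fewer than $q/3$ indices are isolated. Then the graph has fewer than $2q/3$ components. The derivative of the diagonal of $Y$ in the direction $\varepsilon_a\varepsilon_b^\top P$ is $Y_{ba}(\varepsilon_a-\varepsilon_b)$. The span of these vectors has dimension $q$ minus the number of components, which exceeds $q/3$. So near $P$, the set $\mathcal P_Z$ lies in a manifold of codimension greater than $q/3$.

Matrices of rank at most $m$ form a set of dimension $m(2q-m)<2mq$. Hence the offending tuples $(Z,P_1,\dots,P_L)$ form a set of dimension less than $2mq+L(q^2-q/3)\le Lq^2$. Its projection to $(P_1,\dots,P_L)$ has less than full dimension. □

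Take a block of $L\ge6m$ consecutive agents, temporarily numbered $1,\dots,L$. Put $P_i=F_i\cdots F_1$ and $G=P_L$. For $x\in\mathbb R^q$, let
$$V(x)=\{\nabla(y^\top Gx):y\in\mathbb R^q\},$$
where the gradient is taken with respect to the block's evidence, with $x$ and $y$ held fixed.

**Lemma 17 (Block independence)** *For almost all $H_1,\dots,H_n$, the following holds on a dense open set of evidence. For every $m\le q$, every block of at least $6m$ agents, and all linearly independent $x^1,\dots,x^m$, the spaces $V(x^1),\dots,V(x^m)$ are independent.*

Proof:

Substitute $P_i=F_i\cdots F_1$ into the polynomial of Lemma 16. The result is a nonzero polynomial in the $H_i$ and $e_i$, since every invertible tuple $(P_i)$ arises from some real $H_i$ with all $e_i\equiv1$.

Multiply these polynomials over all blocks and all $m$, and multiply by $\prod_i\det H_i$. For almost all $(H_i)$, the product is a nonzero polynomial in the evidence. Consider evidence at which it does not vanish.

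Suppose $\sum_a\nabla(y_a^\top Gx^a)=0$, and put $Z=\sum_ax^ay_a^\top G$. We have
$$\frac{\partial G}{\partial\log e_i(b)}=GP_i^{-1}\varepsilon_b\varepsilon_b^\top P_i.$$
So the supposition says that $(P_iZP_i^{-1})_{bb}=0$ for all $i$ and $b$. Since $Z$ has rank at most $m$, Lemma 16 gives $Z=0$. The $x^a$ are independent and $G$ is invertible, so every $y_a$ is zero. □

### 6.2 The optimal off-line time

**Theorem 18 (Public subnets)** *On a chain with public subnets, for every positive prior and almost all positive $H_1,\dots,H_n$, every local protocol satisfies*
$$\Delta_{abs}\ge\Delta_{ave}\ge\max\{n/4,\ d\sqrt n/170\}.$$
*Hence the least off-line time of a local protocol is $\Theta(n+d\sqrt n)$ under both criteria.*

Proof:

Operation 12 gives the upper bound. For the lower bound, take nonsingular $H_i$ as in Lemma 17, and shrink $\Omega$ into the dense open set given there.

Put $S=2\Delta_{ave}$. Lemma 13 gives $S\ge n/2$. The evidence of an agent moves each message it emits in all $d$ directions. So by (2), every agent receives at least $d$ words, and $S\ge d$.

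We must show $S\ge d\sqrt n/85$. This follows from the two bounds just given if $n<4$ or $d<16$. It also follows if $S>d^2/16$, for then $S^2>d^2n/32$. So assume $n\ge4$, $d\ge16$ and $S\le d^2/16$. Put
$$m=\lceil8S/d\rceil,\qquad L=6m.$$
Then $m-1<d/2$ and $L\le54S/d$.

*Cutting the chain.* Call an agent *light* if $\Delta(v)\le S$. At least $n/2-1$ agents other than agent $n$ are light. Select the first of these and every $L$th one after it, obtaining $c_0<\dots<c_J$. Then
$$(J+1)L\ge n/2-1\ge n/4.\tag{9}$$

Cut the link to the right of each $c_j$. This gives blocks $0,\dots,J+1$, and each of the blocks $1,\dots,J$ has at least $L$ agents.

Regard each block as one agent, with its internal transmissions counted as local computation. Equation (1) and Lemma 4 apply to these agents, after shrinking $\Omega$ as before. Every cut link has a light end. Hence a block sends at most $2S$ words in total, and at most two in a round.

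For $0\le j\le J$, let $\mu_j$ be the message from $c_j$ to $c_j+1$, and let $M_j$ be the span of its gradients. Let $W_j$ be the projection of $M_j$ to the inputs of block $j$. This projection is injective, and both spaces have dimension $d$. Put $s_j(t)=\dim(U_j(t)\cap W_j)$. Since $M_j$ has no component in block $j+1$, (1) gives
$$\dim\bigl(K_{j+1}(t)\cap M_j\bigr)\le s_j(t).\tag{10}$$
By (2), the left side eventually equals $d$. Let $\tau_j$ be the first time when $s_j\ge d/2$.

*The delay in a block.* Let $1\le j\le J$ and $t=\tau_{j-1}-1$. By (10), $M_{j-1}$ has dimension greater than $d/2>m-1$ modulo $K_j(t)$. Lemma 4 gives $m$ points with the same evidence in block $j$, the same $U_j(t)$, and independent values $x^1,\dots,x^m$ of $\mu_{j-1}$.

Since $\mu_j\propto G\mu_{j-1}$, the quotient rule shows that $W_j\subseteq V(x^a)$ at the $a$th point. So each $V(x^a)$ meets $U_j(t)$ in dimension at least $s_j(t)$. Lemma 17 gives
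$$m\,s_j(t)\le\dim U_j(t)\le2S,$$
and hence $s_j(t)\le d/4$. As $s_j$ grows by at most two per round,
$$\tau_j\ge\tau_{j-1}-1+d/8\ge\tau_{j-1}+d/16.\tag{11}$$

*Summing the delays.* Block $0$ sends only through $c_0$, so $\tau_0\ge t_{off}(c_0)$. Block $J+1$ receives nothing after $t_{on}(c_J)$, so (10) gives $\tau_J\le t_{on}(c_J)$. Lemma 13 gives $t_{off}(c_J)\le t_{on}(c_0)$. With (11),
$$Jd/16\le t_{on}(c_J)-t_{off}(c_0)\le\Delta(c_J)+\Delta(c_0)\le2S.$$
Thus $J+1\le33S/d$. Now (9) gives $n/4\le33\cdot54\,(S/d)^2$, and so $S\ge d\sqrt n/85$. □

## 7 Discussion

### 7.1 What the rooted schedules give up

The schedules of [9] keep to the hyperlinks, send whole messages, and use a single root. With private tables on a uniform hypertree and $n=o(d)$, these three restrictions together cost at most two messages and a vanishing fraction of the off-line time. Theorem 8 explains why: the root and the two orders can be read off from any exact protocol.

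### 7.2 Private knowledge and off-line time

On a chain with $n\le d$, local protocols need $\Theta(nd)$ rounds with private tables and $\Theta(d\sqrt n)$ rounds with generic public subnets. The gap is a factor of order $\sqrt n$. Publishing the subnets gives this gain only when the evidence has few parameters, as in Definition 11. An arbitrary likelihood on both interfaces of an agent is itself a private table, and Section 4 then applies again.

### 7.3 Scope of the model

The bounds concern exact posteriors and count real words. They make no claim about approximate inference, bit complexity, or systems in which local computation dominates communication.

The assumption of disjoint interfaces cannot simply be dropped. If all agents of a chain share the same interface, their tables can be multiplied entry by entry in a pipeline, in $O(n+d)$ rounds. We leave open the optimal off-line time for partly overlapping interfaces, and for public subnets on general hypertrees or with unrestricted communication.
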